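# Separation of $T$-completion inequalities for survivable networks: $\Sigma_2^p$-completeness and a threshold on coefficient size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Almathkour, Magnouche, Mahjoub and Taktak introduced the $T$-completion inequalities for survivable network design and showed that their separation is NP-hard. We prove that it is $\Sigma_2^p$-complete. This holds when all nodes have the same fixed type $k\ge 2$ (with parallel edges if $k\ge3$), and for points satisfying all cut, partition, SP-partition and $F$-partition inequalities. On graphs with $m$ edges, the hardness extends to every larger class of valid integer inequalities in which all coefficients but one have absolute value at most $m^{1-\varepsilon}$, for fixed $\varepsilon\in(0,1)$. The exponent is best possible unless the polynomial hierarchy collapses: with the bound $O(m\log m)$, any point violating a $T$-completion inequality can be cut off in randomized polynomial time using an NP oracle. We also show that recognizing the facet-defining $T$-completion inequalities is $D^p$-hard.

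*Keywords:* survivable networks; valid inequality; facet; separation; polynomial hierarchy

## 1. Introduction

A telecommunication network must keep its important centers connected when links fail. The cheapest such networks are usually computed by branch-and-cut, and a class of valid inequalities is useful there only if its violated members can be found. When this separation problem is NP-hard, two exact remedies are common. One may solve it as an auxiliary integer program, or one may enlarge the class until it becomes easier to separate. This paper determines the limits of both remedies for a recently introduced class.

### 1.1. The problem and the $T$-completion inequalities

Let $G=(V,E)$ be a graph in which each node $v$ has a nonnegative integer *type* $r(v)$. A *solution* is an edge set containing $\min\{r(u),r(v)\}$ edge-disjoint paths between any two nodes $u,v$. The edge survivable network design problem (ESNDP) asks for a solution of minimum weight. An edge is *essential* if it lies in every solution.

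Take a nonempty set $T\subseteq E$ and a nonessential edge $e\notin T$. Let $k_T$ be the smallest type in the set $V(T)$ of ends of edges of $T$. Let $\ell$ be the least size of a set $L\subseteq E\setminus(T\cup\{e\})$ such that $T\cup\{e\}\cup L$ contains $k_T$ edge-disjoint paths between any two nodes of $V(T)$. Define $\bar\ell$ in the same way with $T\cup L$. Almathkour et al. (2025) show that all solutions satisfy the *$T$-completion inequality*

$$x\big(E\setminus(T\cup\{e\})\big)+(\bar\ell-\ell)\,x(e)\ \ge\ \bar\ell. \tag{1}$$

Their Proposition 5 derives the NP-hardness of separating (1) from that of computing $\bar\ell$. They leave better separation routines, and a characterization of the facets among (1), for future work.

### 1.2. Our contributions

An inequality has *height at most $\Delta$* if its data are integers and all its left-hand side coefficients, with at most one exception, have absolute value at most $\Delta$. Thus (1) has height at most 1. Our lower bounds hold when all nodes have the same fixed type $k\geq 2$, so they apply to types in $\{0,1,2,3\}$. They use simple graphs for $k=2$ and parallel edges for $k\ge3$.

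1. Deciding whether (1) defines a facet is $D^p$-hard (Theorem 1).
2. Separating (1) is $\Sigma_2^p$-complete, even for points satisfying all the other inequalities of Almathkour et al. (2025). For fixed $\varepsilon\in(0,1)$, every larger class of valid inequalities of height at most $|E|^{1-\varepsilon}$ is $\Sigma_2^p$-hard to separate (Theorem 2 and Corollary 1).
3. For arbitrary types, a point violating (1) can be cut off by a valid inequality of height $O(|E|\log|E|)$, found in randomized polynomial time with an NP oracle (Theorem 3).

So, unless the polynomial hierarchy collapses, polynomially many calls to an integer programming solver do not suffice to separate (1), although one call solves the ESNDP. Enlarging the class helps only when the height becomes nearly linear.

### 1.3. Literature review and related works

Polyhedral methods for the ESNDP are surveyed by Kerivin and Mahjoub (2005). NP-hardness of separation is known for several classical families, including knapsack cuts (Del Pia et al., 2021) and comb inequalities (Finet and Drouin-Touchette, 2026). Letchford (2000) gives a well-known instance of enlarging a class, by separating a superclass of the combs in planar graphs.

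The closest result to ours is due to Lodi et al. (2014). They view separation as a bilevel program and obtain $\Sigma_2^p$-hardness for a separation problem in capacitated vehicle routing. Their result concerns one prescribed family. We know of no earlier second-level hardness for the ESNDP polytope, and no earlier threshold of the above kind on coefficient size. The study of facet recognition through $D^p$ goes back to Papadimitriou and Yannakakis (1984).

Several of our tools have antecedents. Forcing a tree augmentation to match the leaves is an idea of Frederickson and JáJá (1981). Umans (1999) uses dispersers to amplify gaps at the second level of the hierarchy, and we use the expanders of Guruswami et al. (2009) in that spirit. Sampling and eliminating candidates with an NP oracle comes from Bshouty et al. (1996). The determinant argument in Appendix A.2 is a form of outlier removal (Dunagan and Vempala, 2004).

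### 1.4. Organization of the paper

Section 2 recalls the polytope and its inequalities. Section 3 constructs our instances and studies their facets. Section 4 proves the hardness of separation, and Section 5 gives the algorithm. Section 6 concludes. Two technical lemmas are proved in the Appendix.

### 1.5. Notations

Graphs are loopless and may have parallel edges. We put $m=|E|$ and $[n]=\{1,\dots,n\}$. For $S\subseteq E$, we write $x^S$ for its incidence vector and $x(S)=\sum_{f\in S}x(f)$. The edges leaving a node set $W$ form the cut $\delta(W)$. Those joining different parts of a partition $\pi$ form $\delta(\pi)$. In complexity statements, *separation* means deciding whether a rational point $x\in[0,1]^E$ violates some member of the given class.

## 2. The polytope and its valid inequalities

Let $\mathrm{ESNDP}(G)$ be the convex hull of the incidence vectors of solutions. Unless stated otherwise, all nodes have the same fixed type $k\ge2$. Let $P(G)$ be the set of $x\in[0,1]^E$ satisfying the *cut inequalities* $x(\delta(W))\ge k$ for $\emptyset\ne W\subsetneq V$. The remaining classes of Almathkour et al. (2025) are then

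$$x(\delta(\pi))\ge\lceil kp/2\rceil,\qquad \pi=(V_1,\dots,V_p),\ p\ge2, \tag{2}$$

$$x(\delta(\pi)\setminus F)\ge\lceil (kp-|F|)/2\rceil,\qquad \pi=(V_0,\dots,V_p),\ F\subseteq\delta(V_0), \tag{3}$$

$$x(\delta(\pi))\ge (k+1)p/2-1,\qquad \pi=(V_1,\dots,V_p),\ p\ge 2,\ k\text{ odd}. \tag{4}$$

These are the *partition*, *$F$-partition* and *SP-partition inequalities*. In (4), contracting the parts must give a series–parallel graph. For even $k$, the SP-partition inequalities are among (2).

Without the rounding, (2) and (3) are nonnegative combinations of the inequalities defining $P(G)$. This gives the following.

**Remark 1.** A point of $P(G)$ violates (2) or (3) by at most $1/2$.

## 3. A family of instances and their facets

### 3.1. Construction

Let $\Psi$ be a formula in conjunctive normal form with nonempty clauses and a distinguished clause $C^*$. We first build a rooted tree $R$ and a set of additional edges, called *links*.

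The tree has a root $\rho$, and $\rho$ has a child $u_C$ for each clause $C$. Each occurrence of a variable in a clause $C$ gives a block of four leaves $a_1,a_2,a_3,a_4$. If the occurrence is positive, then $a_1,a_2$ are children of $u_C$. If it is negative, then $a_2,a_3$ are. The other two leaves are children of $\rho$. The links are of two kinds.

- For each variable $v$, concatenate its blocks cyclically and join consecutive leaves, forming a cycle $Q_v$. The links $a_1a_2$ and $a_3a_4$ of each block are *0-links*. The other links of $Q_v$ are *1-links*.
- Each leaf $a$ has a *spare link* $\sigma(a)$. It joins $a$ to $\rho$ if $a$ is a child of $u_{C^*}$, and to $u_{C^*}$ otherwise.

A link *covers* the edges on the path of $R$ between its ends. Every spare link covers $\rho u_{C^*}$.

Finally, replace each edge $uu'$ of $R$, where $u$ is the parent, by $k-1$ new nodes. Join each of them to $u$ by $k-1$ parallel edges and to $u'$ by one edge. These edges form the *frame* $E_0$. The graph $G=G(\Psi)$ consists of the frame and the links. Its size is linear in the number of occurrences in $\Psi$, and it is simple if $k=2$. Each new node has degree $k$, so all frame edges are essential.

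**Lemma 1.** *Let $x\in[0,1]^E$ equal 1 on $E_0$. Then $x\in P(G)$ if and only if each edge of $R$ is covered by links of total value at least 1. In that case $x$ satisfies all inequalities (4).*

*Proof.* Consider a cut that separates the ends of exactly $j$ edges of $R$. If $j=0$, one shore consists of new nodes, and the cut has at least $k$ frame edges. If $j\ge2$, it has at least $2(k-1)\ge k$ frame edges. If $j=1$, its links are exactly those covering the separated edge, and it has at least $k-1$ frame edges. Equality holds when every new node is placed with the parent end of its tree edge. This proves the equivalence.

Now let $x\in P(G)$, and let $\pi$ have $p\ge2$ parts. We show that

$$x(\delta(\pi))\ge(k-1)(p-1)+1. \tag{5}$$

If all nodes of $R$ lie in one part, then $\delta(\pi)$ has at least $k(p-1)$ frame edges and (5) holds. So suppose that the ends of an edge $uu'$ of $R$ lie in different parts.

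The frame splits into $k-1$ edge-disjoint spanning trees. The $i$th one takes the $i$th parallel edge at each new node and, for each edge of $R$, the remaining edge at its $i$th new node. Each of these trees has at least $p-1$ edges in $\delta(\pi)$. If one has more, (5) holds. Otherwise every part is connected in the first tree. For a link covering $uu'$, the path between its ends in that tree contains $u$ and $u'$. All such links therefore lie in $\delta(\pi)$, and (5) follows.

The right-hand side of (5) exceeds that of (4) by $(k-3)(p-2)/2$, which is nonnegative for odd $k\ge3$. □

Each edge of $R$ is covered by at least two cycle links. Hence no link is essential, and $\mathrm{ESNDP}(G)$ is full dimensional in the link variables.

Let $\xi$ assign a value in $[0,1]$ to each variable of $\Psi$. Define $x[\xi]$ to be 1 on the frame, 0 on the spare links, $\xi_v$ on the 1-links of $Q_v$, and $1-\xi_v$ on its 0-links. The tree edge at a leaf is then covered with total value 1. The edge $\rho u_C$ is covered with twice the sum of the values of the literals of $C$. By Lemma 1,

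$$x[\xi]\in P(G)\iff\text{the values of the literals of every clause sum to at least }1/2. \tag{6}$$

Let $2B$ be the number of leaves. In a solution, every leaf is an end of a link, so there are at least $B$ links. If there are exactly $B$, they form a perfect matching of each cycle $Q_v$. Together with (6), this gives the following.

**Remark 2.** The solutions with exactly $B$ links are those with incidence vector $x[\xi]$, where $\xi$ is a satisfying assignment of $\Psi$. All other solutions have more links.

### 3.2. Facets

Let $Z$ be a nonempty set of variables. Choose a 0-link $f_v$ of $Q_v$ for each $v\in Z$, and put $T_Z=E_0\cup\{f_v:v\in Z\}$. Consider the following conditions.

(a) Some truth assignment vanishing on $Z$ satisfies all clauses other than $C^*$.

(b) No satisfying assignment of $\Psi$ vanishes on $Z$.

(c) For each $v\in Z$, some satisfying assignment has $v$ as its only true variable in $Z$.

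**Lemma 2.** *Assume (a), and let $e$ be a spare link. Inequality (1) for $T_Z$ and $e$ defines a facet if and only if (b) and (c) hold. Under (b), this inequality is*

$$x(E\setminus T_Z)\ge B-|Z|+1, \tag{7}$$

*and $x[\xi]$ satisfies it if and only if $\sum_{v\in Z}\xi_v\ge1$.*

*Proof.* Let $M$ be the perfect matching of the leaves given by the assignment in (a). It contains every $f_v$ and covers each edge $\rho u_C$, $C\ne C^*$, at least twice. Hence $S_a=E_0\cup M\cup\{\sigma(a)\}$ is a solution for every leaf $a$.

As $V(T_Z)=V$, Remark 2 gives $\ell=B-|Z|$. It also gives $\bar\ell=\ell+1$ if (b) holds, and $\bar\ell=\ell$ otherwise. This yields (7). The last assertion follows from $x[\xi](E\setminus T_Z)=B-|Z|+\sum_{v\in Z}\xi_v$.

*Necessity.* Suppose that (b) fails. Every solution has at least $B$ links other than $e$, so every tight solution contains all the $f_v$. Suppose next that (b) holds and (c) fails for $v$. A tight solution without $f_v$ would have exactly $B$ links and contain all other links of $T_Z$. By Remark 2, it would give an assignment as in (c). In both cases, the face lies in a proper face $x(f_v)=1$. The inclusion is strict, because $x^E$ is not tight. So the face is not a facet.

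*Sufficiency.* Assume (b) and (c). Let $cx=\beta$ be an equation in the link variables that holds for all solutions tight for (7).

The solution given by (c) for $v$ is tight, and remains tight when $f_v$ is added. Thus $c(f_v)=0$. All the $S_a$ are tight, so all spare links have the same coefficient $\lambda$.

Take $aa'\in M\setminus T_Z$, and let $a'a''$ be the other cycle link at $a'$. Replacing $aa'$ in $S_a$ by $\sigma(a')$ or by $a'a''$ gives a tight solution. Indeed, every leaf is still an end of a link, $\sigma(a)$ covers $\rho u_{C^*}$, and $M\setminus\{aa'\}$ covers the other edges $\rho u_C$. Therefore $c(aa')=c(a'a'')=\lambda$.

A cycle link outside $M$ is adjacent to two links of $M$, at most one of which lies in $T_Z$. So $c$ equals $\lambda$ on all links outside $T_Z$, and the equation is a multiple of the one given by (7). □

**Theorem 1.** *For each fixed uniform type $k\ge2$, it is $D^p$-hard to decide, given $G$, $T$ and $e$, whether (1) defines a facet of $\mathrm{ESNDP}(G)$.*

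*Proof.* Let $\varphi_1,\varphi_2$ be formulas in conjunctive normal form on disjoint variables. Deciding whether $\varphi_1$ is satisfiable and $\varphi_2$ is not is $D^p$-complete (Papadimitriou and Yannakakis, 1984).

Take new variables $s,b$. Let $\Psi$ consist of the clauses $C\vee\neg s$ for $C\in\varphi_1$, the clauses $C\vee b$ for $C\in\varphi_2$, and $C^*=s\vee\neg b$. Put $Z=\{s\}$. Setting $s=0$ and $b=1$ gives (a). Condition (b) says that $\varphi_2$ is unsatisfiable, and (c) that $\varphi_1$ is satisfiable. Apply Lemma 2. □

### 3.3. Inequalities of small height

Call an inequality $\alpha\xi\ge\beta$ *valid for $\Psi$* if its data are integers and all satisfying assignments fulfill it.

**Lemma 3.** *Suppose that a variable $s$ occurs exactly twice in $\Psi$. Let $\xi$, with values in $[0,1]$, fulfill every inequality valid for $\Psi$ with $|\alpha_s|\le14\Delta$. Then $x[\xi]$ satisfies every valid inequality of $\mathrm{ESNDP}(G)$ of height at most $\Delta$.*

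*Proof.* Let $cx\ge\beta$ be such an inequality. Substituting the affine map $x[\cdot]$ gives an inequality valid for $\Psi$. Its coefficient $\alpha_s$ is the alternating sum of $c$ over the eight links of $Q_s$. If these all have $|c(f)|\le\Delta$, we are done.

Otherwise let $e\in Q_s$ be the exceptional link, and obtain $c'$ from $c$ by setting $c'(e)=0$. For $i=0,1$, let $\beta_i$ be the minimum of $c'x^S$ over solutions with $x^S(e)=i$. Adding $e$ to a solution shows that $\beta_1\le\beta_0$. A cycle meets each cut an even number of times, so each edge of $R$ covered by $e$ is covered by another link of $Q_s$. Replacing $e$ by the other seven links thus shows that $\beta_0\le\beta_1+7\Delta$.

The inequality $c'x+(\beta_0-\beta_1)x(e)\ge\beta_0$ is valid, and after substitution it has $|\alpha_s|\le14\Delta$. So $x=x[\xi]$ satisfies it. Since $\beta_0\ge\beta$ and $\beta_1\ge\beta-c(e)$, we get

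$$c'x\ge(1-x(e))\beta_0+x(e)\beta_1\ge\beta-c(e)x(e).\qquad\square$$

## 4. Hardness of separation

**Theorem 2.** *Fix a uniform type $k\ge2$ and $\varepsilon\in(0,1)$. Given a graph $G$ and a rational point $x\in P(G)$ satisfying all inequalities (2)–(4), it is $\Sigma_2^p$-hard to distinguish between the following cases.*

*(Y) The point $x$ violates a facet-defining $T$-completion inequality with coefficients in $\{0,1\}$.*

*(N) The point $x$ satisfies every valid inequality of $\mathrm{ESNDP}(G)$ of height at most $m^{1-\varepsilon}$.*

*For $k=2$, this holds for simple graphs.*

Let $\varphi(y,z)$ be a Boolean formula with $y\in\{0,1\}^n$. Call $y$ *winning* if $\varphi(y,z)=0$ for all $z$. Deciding whether a winning $y$ exists is $\Sigma_2^p$-complete (Stockmeyer, 1976). By adding unused variables to $y$, we assume that $n$ exceeds the length of $\varphi$ and any constant we need.

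The point $x$ will lie very close to an average of known solutions. A violated inequality of small height must then be tight for all of them. This will force it to select a short list from each of several groups of variables. The next lemma ensures that such lists give a valid inequality only when a winning $y$ exists.

**Lemma 4.** *For fixed $\varepsilon\in(0,1)$, there is a constant $\gamma$ with the following property. Given $\varphi$ and an integer $1\le\Lambda\le2^{n-1}$, one can construct, in time polynomial in $n$ and $\Lambda$, a set $X$ partitioned into nonempty groups and a Boolean circuit $A(\mu,w)$ with $\mu\in\{0,1\}^X$. The circuit has fan-in at most two, has at most $\Lambda^{1+\varepsilon}n^\gamma$ inputs and gates, and satisfies the following.*

*(i) If $\mu$ equals 1 on a whole group, then $A(\mu,w)=1$ for all $w$.*

*(ii) If a winning $y$ exists, there is a set $W\subseteq X$, with exactly one element in each group, such that $A(\mu,w)=0$ whenever $\mu$ vanishes on $W$.*

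*(iii) If no winning $y$ exists and $\mu$ has at most $\Lambda$ zeros in each group, then $A(\mu,w)=1$ for some $w$.*

*Proof.* See Appendix A.1. □

*Proof of Theorem 2.* Take the circuit of Lemma 4, for a value $\Lambda\ge14$ fixed below. After adding dummy gates, we may assume that every input feeds a gate.

*The formula.* The variables of $\Psi$ are those of $\mu$, which we identify with $X$, those of $w$, one for each gate, and two more, $s$ and $b$. The variables of $w$ and of the gates are called *auxiliary*. Let $o$ be the variable of the output gate.

Express the correct evaluation of each gate by a constant number of clauses of length at most three, and add the literal $b$ to each of these clauses. Then add the clauses

$$s\vee o\qquad\text{and}\qquad C^*=s\vee\neg b.$$

Every assignment with $s=b=1$ satisfies $\Psi$. An assignment with $s=0$ satisfies $\Psi$ exactly when $b=0$, the gates are evaluated correctly, and $A(\mu,w)=1$. The variable $s$ occurs twice.

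The graph $G=G(\Psi)$ has $m\le\Lambda^{1+\varepsilon}n^{\gamma'}$ edges, where $\gamma'$ depends only on $k$ and $\varepsilon$. Choose $\Lambda=n^q$ with $q=\lceil(\gamma'+1)/\varepsilon^2\rceil$. For large $n$, we have $14\le\Lambda\le2^{n-1}$ and

$$m^{1-\varepsilon}\le\Lambda^{1-\varepsilon^2}n^{\gamma'}\le\Lambda/n\le\Lambda/14. \tag{8}$$

*The point.* List the following satisfying assignments.

1. All assignments with $s=b=1$, $\mu=0$ and at most one true auxiliary variable.
2. The assignment with $s=1$, $b=0$, $\mu=0$, $w=0$ and correctly evaluated gates.
3. For each group, the assignment with $s=b=0$, $w=0$, $\mu$ the incidence vector of the group, and correctly evaluated gates. It satisfies $\Psi$ by Lemma 4(i).

Let $N$ be their number and $\bar\xi$ their average. Obtain $\xi^*$ from $\bar\xi$ by lowering the coordinate $s$ by $1/(N\Lambda)$, and put $x^*=x[\xi^*]$. All of this takes polynomial time.

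The coordinates of $\xi^*$ lie in $[0,1]$, and the literals of each clause sum to at least $1-1/(N\Lambda)$. By (6) and Lemma 1, $x^*$ lies in $P(G)$ and satisfies (4).

**Claim 1.** *Let $\alpha\xi\ge\beta$ be valid for $\Psi$ and violated by $\xi^*$, with $|\alpha_s|\le\Lambda$. Then $\beta=\alpha_s\ge1$, and $\alpha$ vanishes on $b$ and on the auxiliary variables. On $X$ it is nonnegative, with sum $\beta$ in each group.*

*Proof.* Validity and violation give

$$0\le\alpha\bar\xi-\beta<\alpha_s/(N\Lambda)\le1/N.$$

Hence $\alpha_s\ge1$. The slacks of the $N$ listed assignments are nonnegative integers with average less than $1/N$, so they are all zero.

The assignments of the first kind show that the auxiliary coefficients vanish and that $\alpha_s+\alpha_b=\beta$. The one of the second kind gives $\alpha_s=\beta$, so $\alpha_b=0$. Those of the third kind give the group sums. Finally, an assignment with $s=b=1$ and a single true variable $v$ in $X$ satisfies $\Psi$. Thus $\alpha_v\ge0$. □

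*Inequalities (2) and (3).* Suppose that $x^*$ violates one of them. Substituting $x[\cdot]$ gives an inequality valid for $\Psi$ with $|\alpha_s|\le8$, so Claim 1 applies. Let $\xi^\circ$ be 0 on $X\cup\{s\}$ and $1/2$ elsewhere. Every clause contains $b$, $\neg b$ or $o$, so $x[\xi^\circ]\in P(G)$ by (6). But $\alpha\xi^\circ=0$, so $x[\xi^\circ]$ violates the inequality by $\beta\ge1$. This contradicts Remark 1.

*Case 1: a winning $y$ exists.* Put $Z=W\cup\{s\}$, with $W$ as in Lemma 4(ii). Setting $s=0$, $\mu=0$ and $b=o=1$ gives (a). Lemma 4(ii) gives (b), and the listed assignments give (c). Each listed assignment has exactly one true variable in $Z$, so

$$\sum_{v\in Z}\xi^*_v=1-\frac1{N\Lambda}<1.$$

By Lemma 2, (Y) holds.

*Case 2: no winning $y$ exists.* Suppose that there is an inequality as in Claim 1. For $v\in X$, set $\mu_v=0$ if $\alpha_v>0$, and $\mu_v=1$ otherwise. Then $\mu$ has at most $\beta\le\Lambda$ zeros in each group. By Lemma 4(iii), it extends to a satisfying assignment $\xi$ with $s=0$. This assignment has $\alpha\xi=0<\beta$, a contradiction.

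So $\xi^*$ fulfills every inequality valid for $\Psi$ with $|\alpha_s|\le\Lambda$. By Lemma 3 and (8), (N) holds. □

**Corollary 1.** *Fix a uniform type $k\ge2$ and $\varepsilon\in(0,1)$.*

1. *Separation of the $T$-completion inequalities is $\Sigma_2^p$-complete.*
2. *Separation is $\Sigma_2^p$-hard for every class of valid inequalities of height at most $m^{1-\varepsilon}$ that contains the facet-defining $T$-completion inequalities.*
3. *Linear optimization over the points of $P(G)$ satisfying (1)–(4) is $\Sigma_2^p$-hard under Turing reductions.*

*Proof.* The hardness in the first two parts follows from Theorem 2. For membership in $\Sigma_2^p$, which holds for arbitrary types, guess $T$, a nonessential edge $e\notin T$ and integers $j,\bar j\in\{0,\dots,m\}$. Check that

$$x\big(E\setminus(T\cup\{e\})\big)<x(e)\,j+(1-x(e))\,\bar j.$$

The conditions $\ell\ge j$ and $\bar\ell\ge\bar j$ are universal statements about edge sets, each set being tested by maximum flows. As $0\le x(e)\le1$, a successful guess exists exactly when some inequality (1) is violated.

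For the third part, consider rational polytopes defined by inequalities of polynomial encoding length. Membership in such a polytope can be decided in polynomial time with an optimization oracle (Grötschel et al., 1988). Here, membership distinguishes (N) from (Y). □

## 5. Separation with larger coefficients

In this section the types are arbitrary. We show that the exponent in Theorem 2 cannot be raised above 1 unless the polynomial hierarchy collapses.

**Theorem 3.** *There is a randomized polynomial-time algorithm with an NP oracle that, given $G$, $r$ and a rational $x\in[0,1]^E$, returns either nothing or a valid inequality of height $O(m\log m)$ violated by $x$. If $x$ violates a $T$-completion inequality, it returns an inequality with probability at least $2/3$.*

The algorithm adds up a few violated inequalities that need not be valid individually. The next lemma chooses them so that a solution refuting their sum refutes many candidates at once.

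**Lemma 5.** *Let $v_1,\dots,v_N\in\mathbb Z^d$ have first coordinate 1 and squared Euclidean norm at most $U$. Put $t=\lceil12d\ln(4N)\rceil$. There are indices $i_1,\dots,i_t$, not necessarily distinct, and weights $0\le\omega_i\le2t\sqrt{2U/N}$ such that*

$$v_{i_1}+\dots+v_{i_t}=\sum_{i=1}^N\omega_iv_i. \tag{9}$$

*Proof.* See Appendix A.2. □

*Proof of Theorem 3.* Instances with bounded $m$ are solved by enumeration, so let $m$ be large. We run the following procedure for each edge $e$.

A *candidate* is an inequality $cx\ge\beta$ violated by the given point, with $c(f)\in\{0,1\}$ for $f\ne e$ and $c(e),\beta\in\{0,\dots,m\}$. There are at most $2^{3m}$ candidates, and they include the violated inequalities (1) for $e$. Represent a candidate by the vector $(1,c,\beta)$. We apply Lemma 5 with $d=m+2$, $U=3m^2$ and $N=m^9$. Then $t=O(m\log m)$, and the weights are at most $m^{-2}$.

Maintain a list of solutions, initially empty. A candidate is *alive* if all listed solutions satisfy it. This can be tested in polynomial time. Repeat the following round at most $12mN$ times, stopping if the oracle reports that no candidate is alive.

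1. Draw $N$ alive candidates independently and uniformly. With an NP oracle, a uniform witness of an NP relation can be generated in randomized polynomial time, with exponentially small probability of giving no output (Bellare et al., 2000).
2. Use the oracle to find indices for which (9) holds with weights in $[0,m^{-2}]$. They exist by Lemma 5, and a proposed choice can be checked by linear programming.
3. Add up the $t$ chosen candidates. The sum is violated by $x$ and has height at most $t$. Ask the oracle for a solution $S$ violating it. If there is none, return the sum. Otherwise add $S$ to the list.

Any returned inequality has the required properties. Suppose now that $x$ violates some inequality (1) for $e$. This candidate stays alive throughout.

Consider a round that produces a solution $S$. The slack of $S$ is at most $-1$ in the sum and at least $-m$ in each candidate. By (9) and the bound on the weights, $S$ violates at least $m$ of the $N$ samples.

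On the other hand, fix a solution that violates less than a fraction $1/(4N)$ of the alive candidates. The probability that it violates at least $m$ samples is at most

$$\binom Nm(4N)^{-m}\le4^{-m}.$$

There are at most $2^m$ solutions. Hence, except with probability $2^{-m}$, a round either returns an inequality or eliminates at least a fraction $1/(4N)$ of the alive candidates.

After $12mN$ such eliminations, at most $2^{3m}\exp(-3m)<1$ candidates would be alive, which is impossible. The procedure therefore fails with probability at most $12mN2^{-m}$, plus the probability that a sampling step gives no output. This is less than $1/3$ for large $m$. □

Suppose that $m^{1-\varepsilon}$ is replaced in (N) by a sufficiently large multiple of $m\log m$. Then this algorithm distinguishes (Y) from (N). Hardness would imply $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$, and the polynomial hierarchy would collapse.

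## 6. Concluding remarks

We have shown that separating the $T$-completion inequalities is $\Sigma_2^p$-complete for each fixed uniform type $k\ge2$. Unless the polynomial hierarchy collapses, the height needed to replace them by cuts computable with randomness and an NP oracle lies between $m^{1-\varepsilon}$ and $O(m\log m)$. Theorem 1 also limits the facet characterization sought by Almathkour et al. (2025). Unless $\mathrm{NP}=\mathrm{coNP}$, neither the facets nor the nonfacets among (1) have polynomially checkable certificates in general.

These are worst-case statements. The violation in Theorem 2 is inverse polynomial, and we do not claim that $x^*$ is an extreme point of $P(G)$. It remains open whether the hardness persists at extreme points or on planar graphs, and whether Theorem 3 can be made deterministic.

## Appendix A

### A.1. Proof of Lemma 4

Constants in this proof may depend on $\varepsilon$. We use two published results.

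- For $2\le K\le2^n$, there is a map $\Gamma:\{0,1\}^n\times[D]\to[H]$, computable in time $n^{O(1)}$, with $D=n^{O(1)}$ and $H\le D^2K^{1+\varepsilon}$, such that $|\Gamma(Y\times[D])|\ge\frac34DK$ for every set $Y$ of $K$ strings (Guruswami et al., 2009).
- A multitape Turing machine running in time $\theta$ on inputs of a given length can be simulated by a circuit of size $O(\theta\log\theta)$, constructible in time polynomial in $\theta$ (Pippenger and Fischer, 1979).

Take $K=2\Lambda$. Let $X=[n]\times[D]\times[H]$, with one group for each pair $(i,j)\in[n]\times[D]$. For a binary string $\tau$ of length $i\in[n]$, put

$$g_j(\tau)=\big(i,\ j,\ \Gamma(\tau0^{n-i},j)\big).$$

Given $\mu$, call $\tau$ *blocked* if $\mu(g_j(\tau))=1$ for some $j$.

A *certificate* is a lexicographically ordered list of at most $4n\Lambda$ strings of length between 1 and $n$, such that each $y\in\{0,1\}^n$ has exactly one prefix in the list. Each listed string $\tau$ must come with an index $j$ showing that it is blocked or, if it has length $n$, alternatively with a $z$ such that $\varphi(\tau,z)=1$. The circuit accepts $(\mu,w)$ if $\mu$ equals 1 on a whole group or if $w$ encodes a certificate. This gives (i).

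*Size.* The extensions of a string form an interval of $\{0,1\}^n$. The prefix condition is therefore checked in one pass, by testing that consecutive intervals abut and that both ends of $\{0,1\}^n$ are reached. Each evaluation of $\varphi$ or $g_j$ takes time $n^{O(1)}$. The required entries of $\mu$ are checked by merge sorting their addresses and scanning $\mu$ once, and the same scan detects a whole group of ones. On a multitape machine, the total time is $(\Lambda+|X|)n^{O(1)}\le\Lambda^{1+\varepsilon}n^{O(1)}$. The second result above gives the circuit.

*Property (ii).* Let $y$ be winning. Let $W$ consist of the elements $g_j(\tau)$, where $j\in[D]$ and $\tau$ is a nonempty prefix of $y$. It has exactly one element in each group. If $\mu$ vanishes on $W$, then every group contains a zero and no prefix of $y$ is blocked. Since no $z$ has $\varphi(y,z)=1$, there is no certificate.

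*Property (iii).* Suppose that $\mu$ has at most $\Lambda$ zeros in each group. We first show that fewer than $2\Lambda$ strings of any given length $i$ are unblocked. Otherwise, $2\Lambda$ of them, padded with zeros, have at least $\frac32D\Lambda$ images under $\Gamma$. But each image is the last coordinate of a zero of $\mu$ in one of the $D$ groups $(i,j)$, and these groups contain at most $D\Lambda$ zeros.

For each $y$, take its shortest blocked prefix, or $y$ itself if it has none. Each $y$ has exactly one prefix in the resulting set. Every member extends, by one bit, either the empty string or an unblocked string of length less than $n$. So there are at most $4n\Lambda$ members. If no winning $y$ exists, each unblocked member has a suitable $z$, and we obtain a certificate. □

### A.2. Proof of Lemma 5

We first find a large subset of the vectors in which no member dominates any direction, and then sample from it.

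For nonempty $J\subseteq[N]$, let $d_J$ be the dimension of the span of $\{v_i:i\in J\}$, and let $\mathcal L_J$ be the lattice of integer points in this span. Write $\tilde v_i$ for the coordinates of $v_i$ in a basis of $\mathcal L_J$. Put

$$M_J=\sum_{i\in J}\tilde v_i\tilde v_i^{\top},\qquad \Phi(J)=2^{d_J}\det M_J.$$

The determinant is a positive integer independent of the basis. It equals the product of the nonzero eigenvalues of $\sum_{i\in J}v_iv_i^\top$, divided by the Gram determinant of the basis. Each eigenvalue is at most $NU$, and the Gram determinant is a positive integer. Thus $1\le\Phi(J)\le(2NU)^d$.

Choose $J$ to maximize $|J|^{2d}/\Phi(J)$. Comparison with $[N]$ gives

$$|J|\ge\sqrt{N/(2U)}. \tag{A1}$$

For $i,j\in J$, let $h_{ij}=\tilde v_i^\top M_J^{-1}\tilde v_j$. The matrix $(h_{ij})$ is an orthogonal projection, so $0\le h_{ii}\le1$ and $h_{ij}^2\le h_{ii}h_{jj}$. Moreover,

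$$\sum_{j\in J}h_{ij}v_j=v_i,\qquad\sum_{j\in J}h_{ij}=1,\qquad\sum_{j\in J}h_{ij}^2=h_{ii}. \tag{A2}$$

The second identity is the first coordinate of the first one.

**Claim A1.** *For all $i\in J$, we have $h_{ii}\le4d/|J|$.*

*Proof.* This is clear if $|J|=1$. Otherwise put $J'=J\setminus\{i\}$. If removing $i$ preserves the span, the matrix determinant lemma gives $\Phi(J')=(1-h_{ii})\Phi(J)$.

If the dimension drops, extend a basis of $\mathcal L_{J'}$ to one of $\mathcal L_J$. This is possible because $\mathcal L_{J'}$ contains all integer points of its span. Only $\tilde v_i$ then has a nonzero last coordinate, an integer $\zeta$. Hence $\det M_J=\zeta^2\det M_{J'}$, and $\Phi(J')\le\Phi(J)/2$.

In both cases $\Phi(J')\le(1-h_{ii}/2)\Phi(J)$. By the choice of $J$,

$$1-\frac{2d}{|J|}\le\Big(1-\frac1{|J|}\Big)^{2d}\le\frac{\Phi(J')}{\Phi(J)}\le1-\frac{h_{ii}}2.\qquad\square$$

Draw $i_1,\dots,i_t$ independently and uniformly from $J$. Put $\omega_i=h_{i,i_1}+\dots+h_{i,i_t}$ for $i\in J$, and $\omega_i=0$ otherwise. The first identity in (A2) gives (9).

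Fix $i\in J$. By (A2) and Claim A1, $|J|\omega_i$ is a sum of $t$ independent variables, each with mean 1, variance at most $4d$ and absolute value at most $4d$. Each therefore deviates from its mean by at most $5d$. Bernstein's inequality yields

$$\Pr\big(\big||J|\omega_i-t\big|\ge t\big)\le2\exp\Big(-\frac{t^2/2}{4dt+5dt/3}\Big)\le2\exp\Big(-\frac t{12d}\Big)\le\frac1{2N}.$$

So, with probability at least $1/2$, all weights lie in $[0,2t/|J|]$. Together with (A1), this proves the lemma. □
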